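# An elementary proof of the uniform in bandwidth limit laws for kernel distribution function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive the uniform in bandwidth central limit theorem, laws of the iterated logarithm and Glivenko–Cantelli theorem of Mason and Swanepoel from Doob's inequalities and the classical finite-dimensional limit theorems, in every dimension and with no restriction on the two distribution functions involved. We also determine exactly when their bias and variance conditions hold.

*AMS subject classifications:* Primary 60F15, 60F17; secondary 62G30.

*Keywords and phrases:* Kernel distribution function estimator, uniform in bandwidth, law of the iterated logarithm, Doob's inequality.

## 1. Introduction and main results

Let $F$ and $K$ be arbitrary cumulative distribution functions [c.d.f.] on $\mathbb R^d$, and let $X,X_1,X_2,\dots$ be independent with c.d.f. $F$ and law $\mathbb P$. Inequalities between vectors are read coordinatewise. Write $F_n$ for the empirical c.d.f. of $X_1,\dots,X_n$ and

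$$\widehat F_{n,h}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad x\in\mathbb R^d,$$

for the kernel distribution function estimator.

Mason and Swanepoel [8] proved that $\widehat F_{n,h}$ obeys a central limit theorem [CLT], laws of the iterated logarithm [LIL] and a Glivenko–Cantelli theorem, all uniformly in $h$. Their proof rests on the theory of Donsker classes and on the Ledoux–Talagrand LIL in Banach spaces. We shall replace both by a single quantile grid and Doob's inequalities. No entropy bound or chaining is used, and no uniform limit theorem is assumed, even for $F_n$.

For a bounded Borel function $g$, and a class $\mathcal G$ of such functions, put

$$\alpha_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i)-\mathbb Eg(X)\big),\qquad s(g)=\sqrt{\operatorname{Var}g(X)},$$

$$\|\alpha_n\|_{\mathcal G}=\sup_{g\in\mathcal G}|\alpha_n(g)|,\qquad s(\mathcal G)=\sup_{g\in\mathcal G}s(g).$$

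Expectations and probabilities of nonmeasurable quantities are outer ones. With $a_n=\sqrt{2\log\log n}$, the Cauchy–Schwarz inequality and the LIL for bounded i.i.d. real random variables give, for each single $g$,

$$\mathbb E|\alpha_n(g)|\le s(g),\qquad \limsup_{n\to\infty}\frac{|\alpha_n(g)|}{a_n}=s(g)\quad\text{a.s.}\tag{1.1}$$

Let $f_x=1\{\cdot\le x\}$ and $\mathcal F=\{f_x:x\in\mathbb R^d\}$. For $0<b\le1$ the class studied in [8] is

$$\mathcal K_b=\{\varphi_{x,h}:x\in\mathbb R^d,\ 0<h\le b\}\cup\{\mathbf 0\},\qquad \varphi_{x,h}=K\Big(\frac{x-\cdot}{h}\Big)-f_x .$$

Set $\Delta_n(b)=\|\alpha_n\|_{\mathcal K_b}$, $\sigma(b)=s(\mathcal K_b)$ and $\mu(b)=\sup_{\varphi\in\mathcal K_b}|\mathbb E\varphi(X)|$. In terms of the processes $\widetilde\alpha_n=\sqrt n(F_n-F)$ and $\eta_{n,h}=\sqrt n(\widehat F_{n,h}-\mathbb E\widehat F_{n,h})$,

$$\Delta_n(b)=\sup_{0<h\le b}\|\eta_{n,h}-\widetilde\alpha_n\|_\infty .$$

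Here is the main result of [8]. Our statements 1.1–1.5 carry the same numbers as they do there.

**Proposition 1.1.** *For every $0<b\le1$ the class $\mathcal K_b$ is $\mathbb P$-Donsker, $\Delta_n(b)=O_P(1)$, and*

$$\limsup_{n\to\infty}\frac{\Delta_n(b)}{\sqrt{2\log\log n}}=\sigma(b)<\infty\quad\text{a.s.}$$

Let $\mathcal M$ be the class of all functions $\int f_y\,\nu(dy)$, where $\nu$ is a signed Borel measure on $\mathbb R^d$ of total variation at most $2$. If $U$ has c.d.f. $K$, then

$$K\Big(\frac{x-u}{h}\Big)=P\{u\le x-hU\}=\mathbb Ef_{x-hU}(u).\tag{1.2}$$

Thus $\mathcal M$ contains $\mathcal F$, the functions $K((x-\cdot)/h)$ and $\mathcal K_b$. The following lemma, proved in Section 2, reduces $\mathcal M$ to finitely many functions.

**Partition Lemma.** *For every $\varepsilon>0$ there are a nonrandom partition of $\mathcal M$ into finitely many cells and random variables $W_n$ such that, whenever $\varphi$ and $\psi$ lie in the same cell,*

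$$s(\varphi-\psi)\le\varepsilon,\qquad|\alpha_n(\varphi-\psi)|\le W_n,$$

*and such that $\limsup_n\mathbb EW_n\le\varepsilon$ and $\limsup_nW_n/a_n\le\varepsilon$ a.s.*

*Proof of Proposition 1.1.* Let $N_\varepsilon$ be the number of cells. Given a nonempty $\mathcal G\subset\mathcal M$, pick one $g_i\in\mathcal G$ in each cell that meets $\mathcal G$. Then

$$\|\alpha_n\|_{\mathcal G}\le\max_i|\alpha_n(g_i)|+W_n.$$

The first part of (1.1) gives

$$\limsup_{n\to\infty}\mathbb E\|\alpha_n\|_{\mathcal G}\le N_\varepsilon\, s(\mathcal G)+\varepsilon.\tag{1.3}$$

The second part gives $\limsup_n\|\alpha_n\|_{\mathcal G}/a_n\le s(\mathcal G)+\varepsilon$ a.s. Applied to a sequence in $\mathcal G$ along which $s(g)\to s(\mathcal G)$, it also gives the lower bound $s(\mathcal G)$. Letting $\varepsilon\searrow0$ along a sequence, we get

$$\limsup_{n\to\infty}\frac{\|\alpha_n\|_{\mathcal G}}{a_n}=s(\mathcal G)\le 2\quad\text{a.s.}\tag{1.4}$$

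With $\mathcal G=\mathcal K_b$, (1.3) and (1.4) prove the two assertions about $\Delta_n(b)$.

A class is $\mathbb P$-Donsker if and only if it is totally bounded for $s$ and $\alpha_n$ is asymptotically equicontinuous on it for $s$ ([3], Theorem 3.7.2). The lemma shows that $\mathcal M$ is totally bounded. Since $(\varphi-\psi)/2\in\mathcal M$ for $\varphi,\psi\in\mathcal M$, (1.3) with $\mathcal G=\{g\in\mathcal M:s(g)\le\delta/2\}$ yields

$$\limsup_{n\to\infty}\ \mathbb E\sup_{\varphi,\psi\in\mathcal M,\ s(\varphi-\psi)\le\delta}|\alpha_n(\varphi-\psi)|\le N_\varepsilon\delta+2\varepsilon .$$

Equicontinuity follows on letting $\delta\searrow0$ and then $\varepsilon\searrow0$. Hence $\mathcal M$ and all its subclasses are $\mathbb P$-Donsker. $\square$

In particular $\mathcal F$ is $\mathbb P$-Donsker, so $\widetilde\alpha_n$ converges weakly to the $d$-variate Brownian bridge. The first conclusion of the next corollary transfers this CLT to $\eta_{n,h}$, uniformly in bandwidth. From now on $0<b_n<1$ are constants with $b_n\to0$.

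**Corollary 1.2.** *If $\sigma(b)\to0$ as $b\searrow0$, then $\Delta_n(b_n)=o_P(1)$, and $\Delta_n(b_n)=o(a_n)$ a.s.*

*Proof.* For fixed $b$ we have $\Delta_n(b_n)\le\Delta_n(b)$ for large $n$. Apply (1.3) and (1.4) to $\mathcal K_b$, and let $b\searrow0$ and then $\varepsilon\searrow0$. $\square$

The triangle inequality now gives the uncentered version.

**Corollary 1.3.** *If $\sigma(b)\to0$ as $b\searrow0$ and $\sqrt n\,\mu(b_n)=o(a_n)$, then*

$$\sup_{0<h\le b_n}\sqrt n\,\|\widehat F_{n,h}-F_n\|_\infty=o(a_n)\quad\text{a.s.}$$

For the functional LIL, and only there, we use the LIL for random vectors (Finkelstein [4]). Let $B$ be the unit ball of $L_2(\mathbb P)$, and write $\gamma_w(g)=\operatorname{Cov}(g(X),w(X))$. For bounded Borel $g_1,\dots,g_N$, the sequence $(\alpha_n(g_i)/a_n)_{i\le N}$ is a.s. bounded in $\mathbb R^N$, with set of limit points

$$\{(\gamma_w(g_i))_{i\le N}:w\in B\}.\tag{1.5}$$

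The usual statement concerns identity covariance, for which this set is the Euclidean unit ball. It gives (1.5) on expanding the centered $g_i$ in an orthonormal basis of their span.

Let $H$ be the set of functions $x\mapsto\gamma_w(f_x)$, $w\in B$.

**Corollary 1.4.** *If $\sigma(b)\to0$ as $b\searrow0$, then with probability one*

$$\lim_{n\to\infty}\ \sup_{0<h\le b_n}\ \inf_{\gamma\in H}\Big\|\frac{\eta_{n,h}}{a_n}-\gamma\Big\|_\infty=0$$

*and, simultaneously for all $\gamma\in H$,*

$$\liminf_{n\to\infty}\ \sup_{0<h\le b_n}\Big\|\frac{\eta_{n,h}}{a_n}-\gamma\Big\|_\infty=0 .$$

*Proof.* Pick one $g_i\in\mathcal F$ in each cell that meets $\mathcal F$. Since $|\gamma_w(g)|\le s(g)$ for $w\in B$, we have for all $x$, $0<h\le b_n$ and $w\in B$

$$\Big|\frac{\eta_{n,h}(x)}{a_n}-\gamma_w(f_x)\Big|\le\max_i\Big|\frac{\alpha_n(g_i)}{a_n}-\gamma_w(g_i)\Big|+\varepsilon+\frac{W_n+\Delta_n(b_n)}{a_n}.$$

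By (1.5), outside one null set, the infimum over $w$ of the maximum tends to $0$, and for every $w$ the maximum has lower limit $0$. The remaining terms have upper limit at most $2\varepsilon$ a.s. Let $\varepsilon\searrow0$ along a sequence. $\square$

Under the same hypothesis, Corollary 1.2 and (1.4) with $\mathcal G=\mathcal F$ give the Chung-type LIL

$$\limsup_{n\to\infty}\sup_{0<h\le b_n}\frac{\|\eta_{n,h}\|_\infty}{a_n}=\sup_x\sqrt{F(x)(1-F(x))}\quad\text{a.s.}$$

We come last to the Glivenko–Cantelli theorem.

**Proposition 1.5.** *With probability one, $\sup_{0<h\le b_n}\|\widehat F_{n,h}-\mathbb E\widehat F_{n,h}\|_\infty\to0$. If $\mu(b)\to0$ as $b\searrow0$, then also $\sup_{0<h\le b_n}\|\widehat F_{n,h}-F\|_\infty\to0$ a.s.*

*Proof.* The first supremum is at most $\|\alpha_n\|_{\mathcal M}/\sqrt n$, which tends to $0$ a.s. by (1.4). The second differs from the first by at most $\mu(b_n)$. $\square$

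### 1.1. Necessary and sufficient conditions

Mason and Swanepoel asked when $\mu(b)$ and $\sigma(b)$ tend to $0$, and settled the case $d=1$ in their Lemmas 1.6 and 1.8. Their device of looking at distance of order $h$ from an atom (see also [2]) extends to all $d$. Nothing else in this note depends on this subsection.

Let $U$ have c.d.f. $K$ and be independent of $X$. A superscript $(j)$ denotes a $j$th coordinate or marginal. Consider the condition

**(C)** for each $j$, either $F^{(j)}$ is continuous or $U^{(j)}=0$ a.s.

**Lemma 1.6.** *As $b\searrow0$, $\mu(b)\to0$ if and only if* (C) *holds, and $\sigma(b)\to0$ if and only if* (C) *holds or $X$ is a.s. constant.*

*Proof.* By (1.2),

$$\varphi_{x,h}(X)=\mathbb E\big[1\{X+hU\le x\}-1\{X\le x\}\mid X\big].\tag{1.6}$$

The two indicators can differ only if, for some $j$, $U^{(j)}\ne0$ and $|X^{(j)}-x_j|\le h|U^{(j)}|$. Assume (C) and $h\le b$. For each $j$ this event is either null or has probability at most $\mathbb E\,\omega_j(2b|U^{(j)}|)$, where $\omega_j\le1$ is the modulus of continuity of the uniformly continuous function $F^{(j)}$. Hence $\sup_{\varphi\in\mathcal K_b}\mathbb E|\varphi(X)|\to0$. As $|\varphi|\le1$, this supremum bounds both $\mu(b)$ and $\sigma^2(b)$. If $X$ is constant, then of course $\sigma(b)=0$.

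Now suppose that (C) fails at $j$. Choose $c$ and $t$ with $P\{X^{(j)}=c\}>0$ and $\kappa:=K^{(j)}(t)-1\{t\ge0\}\ne0$. Let $x_j=c+ht$, and for $i\ne j$ fix a continuity point $x_i$ of $F^{(i)}$. By (1.6) and bounded convergence, as $h\searrow0$,

$$\varphi_{x,h}(X)\to\kappa1_D\quad\text{a.s.},\qquad D=\{X^{(j)}=c,\ X^{(i)}\le x_i\text{ for all }i\ne j\}.$$

So for every $b$,

$$\mu(b)\ge|\kappa|P(D),\qquad\sigma^2(b)\ge\kappa^2P(D)(1-P(D)).$$

Taking the $x_i$ large makes $P(D)>0$. If $X$ is not constant we can also have $P(D)<1$. This is automatic when $P\{X^{(j)}=c\}<1$. Otherwise some $X^{(i)}$, $i\neq j$, is not constant, and we choose that $x_i$ with $0<F^{(i)}(x_i)<1$ and the remaining ones large. $\square$

### 1.2. A generalization

The Partition Lemma does not mention $K$. Therefore (1.3), (1.4) and the Donsker property remain valid when the supremum also runs over all c.d.f.s $K$, which includes arbitrary matrix bandwidths. After rescaling they also apply when $K$ is the distribution function of a finite signed measure, as for higher order kernels. We do not treat the extension to abstract translation invariant Donsker classes sketched in Section 1.2 of [8].

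### 1.3. Comparison with earlier work

The proof in [8] starts from the Donsker theorem for $\mathcal F$. It passes to $\mathcal K_b$ through Lemma 2 of Giné and Nickl [5] and permanence theorems in [3], and then invokes the compact LIL of Ledoux and Talagrand [7].

The representation (1.2) is standard in work on smoothed empirical distribution functions; see Winter [13], [5] and [8]. It suggests a second route, which is to transfer limit theorems for $\widetilde\alpha_n$ through a bounded linear map. Radulović, Wegkamp and Zhao ([9], Theorem 1) do this for weak convergence over functions of bounded variation. In the present problem that route would still presuppose the multivariate Donsker theorem and a multivariate functional LIL (see Kiefer [6] for the bounded LIL and Wichura [12] for functional laws). Here both are conclusions.

The devices we use are classical. Reduction of an empirical LIL to finitely many coordinates goes back to Finkelstein [4]. Symmetrization, and finite partitions as a description of tightness, are in [10], Lemma 2.3.1 and Theorem 1.5.6. Applying Doob's inequality one coordinate at a time is the idea of Wichura [11] and Cairoli [1]. Our contribution is to combine them so that one exponential bound on one grid yields both the CLT and the LIL with its exact constant, for all $F$, $K$ and $h$ at once.

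## 2. Proof of the Partition Lemma

We use Doob's inequalities: a nonnegative submartingale $(Y_k)_{k\le n}$ satisfies

$$P\{\max_kY_k\ge t\}\le\mathbb EY_n/t,\qquad\mathbb E\max_kY_k^2\le4\,\mathbb EY_n^2 .$$

For a Borel set $A\subset\mathbb R^d$ put

$$M_n(A)=\sup_{y\in\mathbb R^d}\sqrt n\,|\alpha_n(1_Af_y)|.$$

By right continuity the supremum may be restricted to rational $y$. Thus $M_n(A)$ is a countable supremum of absolute values of martingales, and so is a submartingale in $n$.

**Lemma 2.1.** *For $0\le\lambda\le1$,*

$$\mathbb Ee^{\lambda M_n(A)}\le2\cdot4^d\exp\big(3n\lambda^2\mathbb P(A)\big).$$

*Proof.* Write $g_y=1_Af_y$. Let $(X_i')$ be a copy of $(X_i)$ and let $r_i$ be fair random signs, all independent. Jensen's inequality, the symmetry of $(X_i,X_i')$ and convexity give

$$\begin{aligned}\mathbb Ee^{\lambda M_n(A)}&\le\mathbb E\sup_y\exp\Big(\lambda\Big|\sum_{i\le n}r_i\big(g_y(X_i)-g_y(X_i')\big)\Big|\Big)\\&\le\mathbb E\sup_y\exp\Big(2\lambda\Big|\sum_{i\le n}r_ig_y(X_i)\Big|\Big)\le2\,\mathbb E\sup_y\exp\Big(2\lambda\sum_{i\le n}r_ig_y(X_i)\Big).\end{aligned}\tag{2.1}$$

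Fix the $X_i$, let $\mathbb E_r$ denote expectation over the signs, and put $\xi_i=\lambda r_i1_A(X_i)$. For $0\le j\le d$ define a positive convex function on $\mathbb R^n$ by

$$\Phi_j(t)=\max_y\exp\Big(\sum_{i\le n}t_i\,1\{X_i^{(1)}\le y_1,\dots,X_i^{(j)}\le y_j\}\Big).$$

In particular $\Phi_0(t)=\exp(\sum_it_i)$, and the last member of (2.1) is $2\,\mathbb E\Phi_d(\xi)^2$.

Given $j\ge1$, relabel the points in increasing order of their $j$th coordinate. The condition $X_i^{(j)}\le y_j$ then selects an initial segment of the indices, so

$$\Phi_j(\xi)\le\max_{0\le k\le n}\Phi_{j-1}(\xi_1,\dots,\xi_k,0,\dots,0).$$

The terms on the right are a convex function of a martingale in $k$, so they form a submartingale. By Doob's inequality, $\mathbb E_r\Phi_j(\xi)^2\le4\,\mathbb E_r\Phi_{j-1}(\xi)^2$. Hence

$$\mathbb E_r\Phi_d(\xi)^2\le4^d\,\mathbb E_r\Phi_0(\xi)^2=4^d\prod_{i\le n}\cosh\big(2\lambda1_A(X_i)\big).$$

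The product has expectation $(1+\mathbb P(A)(\cosh2\lambda-1))^n$, and $\cosh2\lambda-1\le3\lambda^2$ on $[0,1]$. $\square$

*Proof of the Partition Lemma.* Fix an integer $m\ge2$.

*Step 1: the grid.* Let $q_{j,k}=\inf\{t:F^{(j)}(t)\ge k/m\}$ for $0<k<m$, and let $q_{j,0}=-\infty$, $q_{j,m}=\infty$. Whether or not the marginals have atoms, each of the $dm$ open slabs

$$A_{j,k}=\{u:q_{j,k}<u_j<q_{j,k+1}\},\qquad1\le j\le d,\quad0\le k<m,$$

has probability at most $1/m$. Put $T_n=\max_{j,k}M_n(A_{j,k})$.

For $y\in\mathbb R^d$ define $k_j$ by $q_{j,k_j}\le y_j<q_{j,k_j+1}$, and round $y$ down to $\pi y=(q_{j,k_j})_{j\le d}$. The range $G$ of $\pi$ has at most $m^d$ points. (If $z$ has a coordinate $-\infty$, then $f_z=0$.) Let $y^{[j]}$ agree with $y$ in the first $j$ coordinates and with $\pi y$ in the others. Telescoping,

$$f_y-f_{\pi y}=\sum_{j=1}^d\big(f_{y^{[j]}}-f_{y^{[j-1]}}\big)=\sum_{j=1}^d1_{A_{j,k_j}}f_{y^{[j]}} .$$

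Consequently, for all $y$,

$$s(f_y-f_{\pi y})\le\frac d{\sqrt m},\qquad|\alpha_n(f_y-f_{\pi y})|\le\frac{dT_n}{\sqrt n}.\tag{2.2}$$

*Step 2: the size of $T_n$.* Summing Lemma 2.1 over the slabs gives

$$\mathbb Ee^{\lambda T_n}\le Cm\,e^{3n\lambda^2/m},\qquad 0\le\lambda\le1,\quad C=2d\,4^d .$$

For large $n$, Jensen's inequality with $\lambda=\sqrt{m/n}$, and Doob's inequality for the submartingale $e^{\lambda T_k}$ with $\lambda=a_n\sqrt{m/n}$, yield respectively

$$\frac{\mathbb ET_n}{\sqrt n}\le\frac{3+\log(Cm)}{\sqrt m},\qquad P\Big\{\max_{k\le n}T_k\ge4a_n\sqrt{n/m}\Big\}\le Cm\,e^{-a_n^2}=\frac{Cm}{(\log n)^2}.\tag{2.3}$$

The last bound is summable along $n=2^l$. Since $a_{2n}/a_n\to1$, the Borel–Cantelli lemma shows that

$$\limsup_{n\to\infty}\frac{T_n}{a_n\sqrt n}\le\frac{4\sqrt2}{\sqrt m}\quad\text{a.s.}\tag{2.4}$$

*Step 3: the cells.* For each $\varphi\in\mathcal M$ fix a representing measure $\nu$, and set $c_z(\varphi)=\nu\{y:\pi y=z\}\in[-2,2]$ for $z\in G$. Then

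$$\varphi=\sum_{z\in G}c_z(\varphi)f_z+\int(f_y-f_{\pi y})\,\nu(dy).$$

Put $\varphi$ and $\psi$ in the same cell when $\lfloor m^{d+1}c_z(\varphi)\rfloor=\lfloor m^{d+1}c_z(\psi)\rfloor$ for all $z\in G$. There are finitely many cells. Within a cell, (2.2) together with Minkowski's inequality and Fubini's theorem gives

$$s(\varphi-\psi)\le\frac1m+\frac{4d}{\sqrt m},\qquad|\alpha_n(\varphi-\psi)|\le W_n:=\frac1{m^{d+1}}\sum_{z\in G}|\alpha_n(f_z)|+\frac{4dT_n}{\sqrt n}.$$

By (1.1), (2.3) and (2.4),

$$\limsup_{n\to\infty}\mathbb EW_n\le\frac1m+\frac{4d(3+\log(Cm))}{\sqrt m},\qquad\limsup_{n\to\infty}\frac{W_n}{a_n}\le\frac1m+\frac{16\sqrt2\,d}{\sqrt m}\quad\text{a.s.}$$

For $m$ large enough these two bounds, and the bound on $s(\varphi-\psi)$, are at most $\varepsilon$. $\square$
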